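# Inadmissibility of the unbiased volume estimator for convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Poisson points on a convex body in $\mathbb R^d$, Baldin and Reiß found the unbiased estimator of the volume with uniformly minimal variance. We prove that it is admissible if and only if $d=1$. For $d\ge2$, a correction which discounts nearly flat vertices of the convex hull lowers the mean squared error for every convex body and every intensity. If the expected number $t$ of points is large, the relative gain is at least of order $t^{-(d-1)/((d+1)(2d+1))}$, and it is achieved even without knowing the intensity. In the plane, the resulting exponent $1/15$ is shown to be the best possible.

## 1 Introduction

The convex hull of a uniform sample estimates a convex body at the optimal rate, but its volume is too biased to do the same for the volume, see Korostelev and Tsybakov (1993). Gayraud (1997) corrected the bias by sample splitting. An exact correction is due to Baldin and Reiß (2016). They observe a Poisson point process of intensity $\lambda$ on a convex body $C\subseteq\mathbb R^d$, with convex hull $\hat C$ having $N_\partial$ vertices, and prove that
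$$\hat\vartheta_{oracle}=|\hat C|+N_\partial/\lambda$$
has uniformly minimal variance among unbiased estimators (UMVU). Writing $R_C(\hat\vartheta)=\mathbb E_C[(\hat\vartheta-|C|)^2]$, its risk is
$$R_C(\hat\vartheta_{oracle})=\lambda^{-1}\mathbb E[|C\setminus\hat C|]=\lambda^{-2}\mathbb E[N_\partial].\tag{1.1}$$
Estimators of the same kind appear in Reiß and Selk (2017), Baldin (2017) and Last and Molchanov (2022), and Chatterjee, Diaconis and Holmes (2025) give error bounds for fixed sample size. The optimality statements in this literature concern rates of convergence or unbiased competitors. To our knowledge, it has not been asked whether a biased estimator can be better *at every convex body*.

We show that the answer depends on the dimension, as it does for the normal mean in Stein (1956). The parameter set is the class of all convex bodies. (If $C$ is confined to a known window, truncation at the volume of the window gives a trivial improvement. Our estimators use no such information.)

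For $d\ge2$ we construct in Section 3 an estimator $\tilde\vartheta$ such that, for all $C$ and $\lambda$ and with $t=\lambda|C|$,
$$R_C(\tilde\vartheta)\le\big(1-c_d\min(t^{2d},t^{-\gamma})\big)R_C(\hat\vartheta_{oracle}),\qquad \gamma=\frac{d-1}{(d+1)(2d+1)}.\tag{1.2}$$
The idea is that a vertex lying barely above a facet of the remaining hull adds a full $1/\lambda$ to $\hat\vartheta_{oracle}$, although its location was very likely to belong to $C$ anyway. The number of such vertices is mostly noise, and it pays to replace part of it by a prediction. On the line they do not exist, since a new endpoint displaces the old one.

The gain is larger than the cost of estimating $\lambda$. In Section 4 we deduce that, for large $t$, an estimator which does not use $\lambda$ beats the oracle at every convex body. Section 5 contains the converse results. Theorem 5.1 establishes admissibility for $d=1$. Theorem 5.2 shows that in the plane no estimator improves uniformly on the gain $t^{-1/15}$ by more than a logarithmic factor. Whether $\gamma$ is optimal for $d\ge3$ is left open, and we make no attempt to obtain constants of practical size. Two geometric lemmas are proved in the Appendix.

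Our correction is an innovation in the sense of Baddeley et al. (2005), formed from the vertices of $\hat C$. Integration by parts on Poisson space was used for Stein-type estimation of an intensity by Privault and Réveillac (2009) and Clausel, Coeurjolly and Lelong (2016).

## 2 Digression on the vertex process

Let $\eta$ be the set of the $N$ observed points, $V$ the vertex set of $\hat C$ and $N_\circ=N-N_\partial$. We write $[A]$ for the convex hull of $A$ and drop the braces around single points. Constants $c,c',\dots$ are positive. These and the constants in $\lesssim$, $\asymp$, $O(\cdot)$ depend on $d$ only.

Except for Theorem 5.2, proofs are written for $\lambda=1$, the general case following by scaling. Then $t=|C|$, and we set
$$U=|C\setminus\hat C|,\qquad Z=\hat\vartheta_{oracle}-|C|=N_\partial-U,\qquad M=\mathbb E[U]=\mathbb E[N_\partial]=\mathbb E[Z^2].$$
The Mecke formula (Last and Penrose, 2018, Chapter 4) gives, for $\Phi$ bounded by a polynomial in $N$,
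$$\mathbb E[Z\Phi(\eta)]=\mathbb E\int_{C\setminus\hat C}\big(\Phi(\eta\cup x)-\Phi(\eta)\big)\,dx.\tag{2.1}$$
On $k$-point subsets of $C$ in convex position, $V$ has density $e^{-|C\setminus[V]|}$ with respect to $dx_1\cdots dx_k/k!$, see Example 3.4 in Last and Molchanov (2022). Comparing the densities for $k$ and $k+j$ points yields a formula of Georgii–Nguyen–Zessin type. If $f(W,F)\ge0$ vanishes unless $W\cup F$ is in convex position, then
$$\mathbb E\sum_{F\subseteq V,\ \#F=j}f(V\setminus F,F)=\frac1{j!}\,\mathbb E\int_{C^j}f(V,F)\,e^{|[V\cup F]|-|[V]|}\,dF.\tag{2.2}$$

Until the end of Section 4, let $d\ge2$ and $\alpha=(d-1)/(d+1)=(2d+1)\gamma$.

**Lemma 2.1.** *Let $t\ge1$. Then $M\ge1/2$, and there is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\lesssim e^{-ct^\alpha}$ on which*
$$N\le2t,\qquad U\lesssim t^\alpha,\qquad 1+|\hat C|\gtrsim t.$$
*Moreover, $\mathbb E[U^2]+\mathbb E[N_\partial^2]\lesssim t^\alpha M$.*

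*Proof.* We have $M\ge\mathbb P(N\ge1)\ge 1/2$. For the hull $\hat C_n$ of $n\ge2$ uniform points in any convex body, Brunel (2020) proves
$$\mathbb P\big(|C\setminus\hat C_n|/|C|>c_1n^{-2/(d+1)}+x/n\big)\le c_2e^{-c_3x},\qquad x>0.$$
Applying this with $x=t^\alpha$, conditionally on $N\in[t/2,2t]$, gives $\mathcal G$. The moment bounds follow from $U\le t$ and $N_\partial=Z+U$. ∎

By the Cauchy–Schwarz inequality, a variable bounded by a fixed polynomial in $N$ and $t$ has expectation $O(t^{-1})$ on $\mathcal G^c$. This will always be negligible.

Point sets are assumed to be in general position, which only excludes null sets. All polytopes are thus simplicial, and we identify a facet with its $d$ vertices. For a facet $F$ of a $d$-polytope $P$, let $S_P(F)$ be the set of points strictly beyond $F$ and strictly beneath the $d$ adjacent facets.

A segment from $x\in S_P(F)$ to a point of $P\setminus[F]$ crosses the relative interior of $[F]$, so $x$ is beneath every facet except $F$. The sets $S_P(F)$ are therefore convex and pairwise disjoint. Adding $x\in S_P(F)$ glues the simplex $[F\cup x]$ to $P$ and replaces $F$ by $d$ new facets. Since $d\ge2$, *all old vertices remain vertices*.

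A $d$-polytope $D$ with a distinguished facet $G$, its *base*, is called a *bump* of $P$ if all other facets of $D$ are facets of $P$. These facets form the *roof*, and the vertices of $D$ outside $G$ form the *top*.

**Lemma 2.2.** *Let $P$ be a $d$-polytope with vertex set $V$.*

*(a) Let $D$ be a bump with base $G$ and top $T$, and put $P'=[V\setminus T]$. Then $|P|=|P'|+|D|$. Unless $V\setminus T=G$, the base and all facets of $P$ outside the roof are facets of $P'$, and $T\subseteq S_{P'}(G)$.*

*(b) Among the bumps with at most $2d+1$ vertices, only $O(1)$ have a given vertex in their top or a given facet in their roof.*

*Proof.* (a) Let $H^\pm$ be the closed half-spaces bounded by the hyperplane of $G$, with $D\subseteq H^+$. Since $P$ contains $D$ and satisfies the inequalities of the roof, $P\cap H^+=D$. Hence $P\cap H^-=P'$. Near each top vertex $P$ and $D$ coincide, so facets outside the roof avoid $T$. If $v\in T$ were beyond a facet of $P'$ other than $G$, a segment from the relative interior of that facet to $v$ would meet $(P\cap H^-)\setminus P'$, which is empty.

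(b) Top vertices have degree at most $2d$ in the graph of $P$. They span a connected subgraph, being the vertices of $D$ in an open half-space, and each base vertex is adjacent to one of them. One top vertex thus leaves $O(1)$ choices for $D$. Finally, every roof facet contains a top vertex. ∎

## 3 Known intensity: dominating the oracle estimator

A *dome* is a pair $(G,F)$ of disjoint $d$-point sets which are both facets of $D=[G\cup F]$ and satisfy
$$|[G\cup v]|\ge|D|/2\qquad\text{for all }v\in F.\tag{3.1}$$
It is a *dome of $V$* if $D$ is a bump of $[V]$ with base $G$. In that case $S_D(F)=S_{[V]}(F)$, because $G$ is not adjacent to $F$. In the plane, a dome of $V$ consists of four consecutive vertices obeying (3.1), with $F$ the middle two.

Let $o$ be the barycentre of $G$ and $F=\{v_1,\dots,v_d\}$. Introduce coordinates by $x-o=\sum_i\beta_i(v_i-o)$, so that $s(x)=\sum_i\beta_i-1$ is the relative height of $x$ above $F$. For $0<\delta\le1$ we give weight to a thin layer over the middle of $F$:
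$$a_{G,F}(x;\delta)=\mathbf 1\Big(x\in S_D(F),\ \min_i\beta_i\ge\tfrac1{2d}\Big)\,(1-\lambda|D|)_+\,\big(1-s(x)/\delta\big)_+ .$$
With a constant $\varepsilon\in(0,1]$, put
$$\delta(V)=\varepsilon\,(1+\lambda|[V]|)^{-\gamma},\qquad a(V,x)=\sum_{(G,F)\text{ dome of }V}a_{G,F}(x;\delta(V)),$$
$$B=\int_{\mathbb R^d}a(V,x)\,dx,\qquad H=\frac1\lambda\sum_{v\in V}a(V\setminus v,v)\,e^{-\lambda(|[V]|-|[V\setminus v]|)}.$$
Here $H$ is a weighted count of nearly flat vertices and $B$ is its prediction. Our estimator is
$$\tilde\vartheta\overset{\rm def}=\hat\vartheta_{oracle}+\varepsilon g,\qquad g=B-H.\tag{3.2}$$

**Theorem 3.1.** *For every $d\ge2$ there are $\varepsilon,c_d>0$ such that $\tilde\vartheta$ satisfies (1.2) for all $\lambda>0$ and all convex bodies $C$. In particular, the UMVU estimator is inadmissible.*

**Remark 3.2.** Like $\hat\vartheta_{oracle}$, the new estimator depends on the data only through $\hat C$ and is invariant under volume-preserving affine maps. Layers of relative thickness $\delta$ save variance of order $\delta M$. They cause a bias of order at most $\delta^{d+1}M$, because a layer can leave $C$ only if all $d$ points of $F$ are close to $\partial C$. Balancing against the squared bias for $M\asymp t^\alpha$ gives $\delta\asymp t^{-\gamma}$.

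We first describe the terms of $g$. Those of $B$ are indexed by the domes of $V$. Those of $H$ are indexed by triples $(G,F,v)$, where $(G,F)$ is a dome of $V\setminus v$ and $v\in V\cap S_D(F)$. For a dome $(G,F)$ and $v\in S_D(F)$, this holds exactly when $[D\cup v]$ is a bump of $[V]$ with base $G$. One direction is the gluing described in Section 2, and the other is Lemma 2.2(a) for the bump $[F\cup v]$.

So every term belongs to a bump with at most $2d+1$ vertices. By Lemma 2.2(b) there are $O(N_\partial)$ terms, and each facet lies in the roof of $O(1)$ of them. Furthermore,
$$\big|\{x:\min_i\beta_i\ge0,\ 0<s(x)<\delta\}\big|=\big((1+\delta)^d-1\big)\,|[F\cup o]|\lesssim\delta|D|,\tag{3.3}$$
and $|[F\cup x]|=s(x)|[F\cup o]|\le|D|$ on this set. For $\lambda=1$, each term is therefore $O(1)$ and is $O(1)$-Lipschitz in $\log\delta$.

Write
$$\Gamma=\min(t^{2d},t^{-\gamma})\,M,\qquad B_{out}=\int_{\mathbb R^d\setminus C}a(V,x)\,dx,\qquad \nabla_x\Phi=\Phi(V\cup x)-\Phi(V).$$
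For $t\le1$ we have $te^{-t}\le M\le t$, and thus $\Gamma\asymp t^{2d+1}$. The constants in the next three lemmas do not depend on $\varepsilon$. The first is proved in the Appendix.

**Lemma 3.3.** *We have $\mathbb E[B]\gtrsim\varepsilon\Gamma$.*

**Lemma 3.4.** *We have $\mathbb E[B_{out}]+\mathbb E[B_{out}^2]\lesssim\varepsilon^{d+1}\Gamma$ and $\mathbb E[B_{out}Z]\le2d\,\mathbb E[B_{out}]$.*

*Proof.* Put $b_{G,F}(\delta)=\int_{\mathbb R^d\setminus C}a_{G,F}(x;\delta)\,dx$, which increases with $\delta$. By (3.3) it is $O(\delta(1\wedge t))$, and it vanishes unless $|D|<1$.

Let $\|\cdot\|$ be the gauge of $C-o$. If $x\notin C$ has positive weight, then $1<\|x-o\|\le\sum_i\beta_i\|v_i-o\|$, so that $\sum_i\beta_i(1-\|v_i-o\|)<\delta$. All summands are non-negative and $\beta_i\ge1/(2d)$. Hence
$$b_{G,F}(\delta)>0\quad\Longrightarrow\quad\|v_i-o\|>1-2d\delta\quad\text{for all }i.\tag{3.4}$$
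If $K\subseteq C$ is convex and has $o$ in its closure, contraction towards $o$ shows
$$\big|\{v\in K:\|v-o\|>1-2d\delta\}\big|\le2d^2\delta|K|.\tag{3.5}$$

Fix a set $W\subseteq C$ in convex position. We integrate $b_{G,F}(\delta)$ over those $F\in C^d$ for which $W\cup F$ is in convex position and has the dome $(G,F)$. By Lemma 2.2(a), $G$ is a facet of $[W]$ and $v_1\in K_G=S_{[W]}(G)\cap C$. (If $W=G$, the parts of $C$ on the two sides of $G$ take the role of $K_G$.) The sets $K_G$ are disjoint convex subsets of $C\setminus[W]$.

Given $v_1$, condition (3.1) confines $v_2,\dots,v_d$ to the convex set
$$\big\{v\in C:\ |[G\cup v_1\cup v]|\le2|[G\cup v_1]|\big\},$$
which contains $o$. Its points have barycentric coordinates at least $-1$ in the simplex $[G\cup v_1]$, whose volume is at most one. So this set has volume $O(1\wedge t)$. Applying (3.4) and (3.5) to each $v_i$, the integral is $O(\delta^{d+1}(1\wedge t)^d|K_G|)$.

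Now sum over $G$ and use (2.2) with $j=d$. The exponential factor is $e^{|D|}\le e$, and $\delta(V)\le\delta(V\setminus F)$. For every $\Phi\ge0$ we obtain
$$\mathbb E\sum_{(G,F)\text{ dome of }V}b_{G,F}(\delta(V))\,\Phi(V\setminus F)\lesssim\mathbb E[Y\Phi(V)],\tag{3.6}$$
where $Y=\delta(V)^{d+1}(1\wedge t)^d\,U\,\mathbf 1(N\ge d)$.

For $t\le1$ we have $Y\le\varepsilon^{d+1}t^{d+1}\mathbf 1(N\ge d)$ and $\mathbb P(N\ge d)\le t^d$. For $t\ge1$, Lemma 2.1 gives $\mathbb E[Y]\lesssim\varepsilon^{d+1}t^{-\gamma}M$ and
$$\mathbb E[Y^2]\lesssim\varepsilon^{2d+2}t^{\alpha-(2d+2)\gamma}M=\varepsilon^{2d+2}t^{-\gamma}M.$$
In both cases $\mathbb E[Y]+\mathbb E[Y^2]\lesssim\varepsilon^{d+1}\Gamma$. The choice $\Phi=1$ bounds $\mathbb E[B_{out}]$.

By Lemma 2.2, removing the top $F$ of a dome destroys only $O(1)$ domes, and it increases $\delta$. Hence $B_{out}(V)\le B_{out}(V\setminus F)+O(1)$. Inserting this in (3.6) gives $\mathbb E[B_{out}^2]\lesssim\mathbb E[YB_{out}]+\mathbb E[Y]$. By the Cauchy–Schwarz inequality, $\mathbb E[B_{out}^2]\lesssim\mathbb E[Y^2]+\mathbb E[Y]$.

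For the last claim, add a point $x\in C\setminus\hat C$ to $\eta$. This decreases $\delta$, and every dome of the new hull not using $x$ was a dome before. The increase of $B_{out}$ is thus at most the contribution of the domes using $x$. As a dome has $2d$ points, (2.1) and the Mecke formula give $\mathbb E[B_{out}Z]\le2d\,\mathbb E[B_{out}]$. ∎

**Lemma 3.5.** *We have $\mathbb E\int_Ca(V,x)|\nabla_xg|\,dx\lesssim\varepsilon\Gamma$.*

*Proof.* If $a(V,x)>0$, adding $x$ removes one facet and creates $d$, so $O(1)$ terms of $g$ appear or disappear. The other $O(N_\partial)$ terms change only through $\delta$. The volume of the hull grows by at most one, and $|[V\setminus v]|\ge|\hat C|/2$ in every non-zero term of $H$. So $\log\delta$ changes by $O(1/(1+|\hat C|))$ in each term, and
$$|\nabla_xg|\lesssim1+N_\partial/(1+|\hat C|).$$
By (3.3) we also have $B\lesssim\delta(V)(1\wedge t)N_\partial\mathbf 1(N\ge2d)$.

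For $t\le1$, the product of these bounds has expectation $\lesssim\varepsilon t\,\mathbb E[N^2\mathbf 1(N\ge2d)]\lesssim\varepsilon t^{2d+1}$. For $t\ge1$, it is $O(\varepsilon t^{-\gamma}N_\partial)$ on $\mathcal G$ and $O(\varepsilon N^2)$ everywhere. ∎

*Proof of Theorem 3.1.* If $a(V,x)>0$, then $V\cup x$ is in convex position. Formula (2.2) with $j=1$ therefore yields the integration by parts
$$\mathbb E[g\Phi]=\mathbb E[B_{out}\Phi]-\mathbb E\int_Ca(V,x)\,\nabla_x\Phi\,dx$$
for functions $\Phi$ of $V$ bounded by a polynomial in $N_\partial$.

For $\Phi=Z$ we have $\nabla_xZ\ge1$, and Lemmas 3.3 and 3.4 give
$$\mathbb E[gZ]\le(2d+1)\mathbb E[B_{out}]-\mathbb E[B]\le(c'\varepsilon^{d+1}-c\varepsilon)\Gamma.$$
For $\Phi=g$ we use $2B_{out}g\le B_{out}^2+g^2$ and Lemmas 3.4 and 3.5 to find
$$\mathbb E[g^2]\le\mathbb E[B_{out}^2]+2\,\mathbb E\int_Ca(V,x)|\nabla_xg|\,dx\lesssim\varepsilon\Gamma.$$
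Consequently,
$$R_C(\tilde\vartheta)-R_C(\hat\vartheta_{oracle})=2\varepsilon\,\mathbb E[gZ]+\varepsilon^2\mathbb E[g^2]\le(c''\varepsilon^3-2c\varepsilon^2)\Gamma.$$
Choosing $\varepsilon=1\wedge(c/c'')$ proves (1.2). ∎

## 4 Unknown intensity: an oracle inequality with factor below one

Write $\tilde\vartheta(u)$ for the estimator (3.2) as a function of $u=1/\lambda$, with $\tilde\vartheta(0)=|\hat C|$. Following Baldin and Reiß, we estimate $u$ by $\hat u=|\hat C|/(N_\circ+1)$. Then $\tilde\vartheta(\hat u)$ is their estimator $\frac{N+1}{N_\circ+1}|\hat C|$ plus our correction.

**Theorem 4.1.** *For $d\ge2$ there are $c,t_0>0$ such that, whenever $t=\lambda|C|\ge t_0$,*
$$R_C\big(\tilde\vartheta(\hat u)\big)\le(1-ct^{-\gamma})\,R_C(\hat\vartheta_{oracle}).$$

*Proof.* The index sets of $B$ and $H$ do not depend on $u$. The factors $(1-|D|/u)_+$, $(1-s(x)/\delta)_+$ and $e^{-|[F\cup v]|/u}$ lie in $[0,1]$, and their derivatives in $u$ are at most $1/u$ in modulus. A term of $H$ is $u$ times a product of these. A term of $B$ is an integral of such a product over a set of volume $O(|D|)$, and it vanishes unless $|D|<u$. Every term is thus $O(1)$-Lipschitz in $u$, and
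$$|\tilde\vartheta(\hat u)-\tilde\vartheta(1)|\lesssim N_\partial|\hat u-1|.$$

Given $\hat C$, the variable $N_\circ$ is Poisson with mean $m=|\hat C|$, by Theorem 3.1 in Baldin and Reiß (2016). Shifting the Poisson series by two,
$$\mathbb E[(\hat u-1)^2\mid\hat C]\le2\,\mathbb E\Big[\frac{(N_\circ+1-m)^2}{(N_\circ+1)(N_\circ+2)}\,\Big|\,\hat C\Big]\le\frac{2(m+1)}{m^2}.$$
For $m\le1$ the left-hand side is also at most one. Lemma 2.1 then gives
$$\mathbb E\big[(\tilde\vartheta(\hat u)-\tilde\vartheta(1))^2\big]\lesssim\mathbb E\big[N_\partial^2/(1+|\hat C|)\big]\lesssim t^{-2/(d+1)}M.$$
By the triangle inequality in $L^2$ and Theorem 3.1,
$$R_C\big(\tilde\vartheta(\hat u)\big)^{1/2}\le\Big((1-c_dt^{-\gamma})^{1/2}+O(t^{-1/(d+1)})\Big)M^{1/2}.$$
The assertion follows from $\gamma<1/(d+1)$. ∎

## 5 Limits of improvement: the line and the plane

**Theorem 5.1.** *For $d=1$ and any $\lambda>0$, the estimator $\hat\vartheta_{oracle}$ is admissible over the class of all compact intervals of positive length.*

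*Proof.* We use a variant of the method of Blyth (1951). Suppose that the risk of $\hat\vartheta_{oracle}+g$ is nowhere larger than that of $\hat\vartheta_{oracle}$. By sufficiency we may assume that $g$ is a function of $\hat C$. Denote its values at $\emptyset$, $\{x\}$ and $[x,y]$ by $g_0$, $g_1(x)$ and $g_2(x,y)$.

For $C=[a,b]$ put $t=b-a$, $\beta(a,b)=\mathbb E_C[g]$ and $q(a,b)=\mathbb E_C[g^2]$. Our assumption reads
$$q\le-2\,\mathbb E_C[gZ].\tag{5.1}$$
Since $M\le t\wedge2$, this implies $\beta^2\le q\le8$. Restricting the risk to the events $N=0$ and $N=1$ gives
$$e^{-t}(g_0-t)^2\le t,\qquad e^{-t}\int_a^b(1+g_1(x)-t)^2\,dx\le t.$$
Letting $t\to0$, we get $g_0=0$ and, by Lebesgue differentiation, $g_1\le0$ almost everywhere.

The law of $V$ yields, with double integrals over $a<x<y<b$,
$$e^t\beta(a,b)=\int_a^bg_1+\iint g_2(x,y)e^{y-x}\,dx\,dy,$$
$$e^t\,\mathbb E_C[gZ]=(1-t)\int_a^bg_1+\iint g_2(x,y)e^{y-x}\big(2-(x-a)-(b-y)\big)\,dx\,dy.$$
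By Fubini's theorem, these combine to
$$\mathbb E_C[gZ]=2\beta(a,b)-\int_0^te^{-s}\big(\beta(a+s,b)+\beta(a,b-s)\big)\,ds-e^{-t}\int_a^bg_1.\tag{5.2}$$

For $r\ge2$ let $w(a,b)=e^{-(b-a)/r^2}\operatorname{sech}((a+b)/r)$ and
$$\mathcal Lw(a,b)=\int_0^\infty e^{-s}\big(w(a-s,b)+w(a,b+s)-2w(a,b)\big)\,ds.$$
We have $|\operatorname{sech}''|\le\operatorname{sech}$ and $\operatorname{sech}(y+h)\le e^{|h|}\operatorname{sech}y$. The bracket is therefore at most $r^{-2}(2s+s^2e^{s/r})w(a,b)$ in modulus, so $|\mathcal Lw|\lesssim r^{-2}w$.

Integrate (5.1) against $w$ over $\{a<b\}$ and insert (5.2), discarding its last term by $g_1\le0$. This gives
$$\int wq\le2\int\beta\,\mathcal Lw\lesssim r^{-2}\Big(\int wq\Big)^{1/2}\Big(\int w\Big)^{1/2}.$$
As $\int w\asymp r^3$, we conclude $\int wq\lesssim1/r$. Since $w\uparrow1$ for $r\to\infty$, we have $q=0$ almost everywhere. Hence $g_1$ and $g_2$ vanish almost everywhere, and the two risks agree. ∎

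Let $\mathbb B$ be the unit disc.

**Theorem 5.2.** *Let $d=2$. There are constants $c,c'>0$ such that for all large $\lambda$*
$$c\,\lambda^{-1/15}\le1-\inf_{\hat\vartheta}\ \sup_{\frac12\mathbb B\subseteq C\subseteq\mathbb B}\ \frac{R_C(\hat\vartheta)}{R_C(\hat\vartheta_{oracle})}\le\lambda^{-1/15}(\log\lambda)^{c'},$$
*where $C$ is convex and the infimum is over all estimators, which may depend on $\lambda$.*

The first inequality follows from Theorem 3.1. For the second, we construct a prior for which $X=\lambda\hat\vartheta_{oracle}=\lambda|\hat C|+N_\partial$ is nearly the Bayes estimator of $\lambda|C|$. Set
$$n=\lambda^{1/3},\qquad\delta=n^{-1/5},\qquad J=\lfloor n/\log n\rfloor,\qquad\omega=2\pi/J,$$
so that $\lambda\omega^3\asymp\log^3n$. The symbol $\preceq$ denotes an inequality up to a fixed power of $\log n$.

Divide $\mathbb B$ into $J$ sectors of angle $\omega$, and call $\{x\in\mathbb B:|x|\ge\cos\omega\}$ the *rim*. A configuration $\eta\subseteq\mathbb B$ is *regular* if its hull contains $(\cos\omega)\mathbb B$ and it has at most $\log^4n$ rim points in each sector. It is *flat at $j$* if three of its rim points in the 15 sectors centred at sector $j$ span a triangle of area at most $\delta\omega^3$.

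A *cut* is a compact convex set $L\subsetneq\mathbb B$ such that $\mathbb B\setminus L$ lies in $O(1)$ consecutive sectors and within distance $O(\omega^2)$ of the unit circle. For a finite signed measure $\nu$ on cuts define
$$\Psi_\nu(\eta)=\nu\{L:\eta\subseteq L\},\qquad\|\nu\|=\max_j|\nu|\{L:\mathbb B\setminus L\text{ meets sector }j\}.$$
The next lemma, proved in the Appendix, approximates $X$ by such a functional.

**Lemma 5.3.** *There is a signed measure $\nu$ on cuts with $\|\nu\|\lesssim\delta^{-2}\log^3n$ and the following properties.*

*(a) For regular $\eta$ and $x\in\mathbb B$, we have $|\Psi_\nu(\eta\cup x)-\Psi_\nu(\eta)|\preceq1$.*

*(b) If two regular configurations differ only in sector $j$, their values of $X-\Psi_\nu$ differ by $\preceq1$. If neither is flat at $j$, they differ by $\preceq\delta$.*

*Proof of Theorem 5.2.* *Step 1: the priors.* For a finite positive measure $\mu$ on cuts, let $K$ be the intersection of $\mathbb B$ with the members of a Poisson process of intensity $\mu$. Let $\Pi_\mu$ be the law of $K$ reweighted by $e^{\lambda|K|}$ and normalised, as in the model of Widom and Rowlinson (1970). For large $\lambda$ it is carried by convex sets between $\frac12\mathbb B$ and $\mathbb B$.

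The likelihood is $d\mathbb P_K/d\mathbb P_{\mathbb B}=e^{\lambda(\pi-|K|)}\mathbf 1(\eta\subseteq K)$. Under this prior, $\eta$ therefore has $\mathbb P_{\mathbb B}$-density proportional to $e^{\Psi_\mu}$. A posteriori the cuts are Poisson, with intensity $\mu$ restricted to $\{L\supseteq\eta\}$. The posterior mean of $\lambda|K|$ is thus
$$W_\mu(\eta)=\lambda\int_{\mathbb B}\exp\big(-\mu\{L:\eta\subseteq L,\ x\notin L\}\big)\,dx.\tag{5.3}$$

Take $\nu$ from Lemma 5.3, $T=\delta^2/\log^5n$ and $\mu=T|\nu|$, so that $\|\mu\|\lesssim\log^{-2}n$. Expanding the exponential gives $W_\mu=\lambda\pi+\Psi_{\nu'}$. Here $\nu'$ is the sum over $k\ge1$ of the images of the measures
$$\frac{(-1)^k}{k!}\,\lambda\,|\mathbb B\setminus(L_1\cup\dots\cup L_k)|\ \mu(dL_1)\cdots\mu(dL_k)$$
under $(L_1,\dots,L_k)\mapsto L_1\cap\dots\cap L_k$. Only tuples omitting a common point contribute. So $\nu'$ is again a measure on cuts, and $\|\nu'\|\lesssim\lambda\omega^3$.

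For $|s|\le T$ consider the positive measures
$$\nu_s=T(|\nu|+|\nu'|)+s(\nu-\nu'),\qquad\|\nu_s\|\lesssim\log^{-2}n,$$
and let $\mathbb P_s$ be the law of $\eta$ under the prior $\Pi_{\nu_s}$. This is an exponential family in $s$ with bounded score $S_s=\Psi_{\nu-\nu'}-\mathbb E_s[\Psi_{\nu-\nu'}]$. Unbiasedness of the oracle estimator gives $\mathbb E_s[X-W_{\nu_s}]=0$. Hence
$$X-W_{\nu_s}=S_s+\mathcal E_s-\mathbb E_s[\mathcal E_s],\qquad\mathcal E_s=(X-\Psi_\nu)+(W_\mu-W_{\nu_s}).\tag{5.4}$$

*Step 2: the variance of $\mathcal E_s$.* Changing $\eta$ in one sector changes $\Psi_{\nu_s}$ by at most $\|\nu_s\|$. Under $\mathbb P_s$, the conditional law of $O(1)$ sectors given all others thus has density $1+o(1)$ with respect to the Poisson law, uniformly in the condition. The conditional law of one sector depends on $O(1)$ neighbours only.

The Dobrushin matrix, whose $(i,j)$ entry is the largest total variation change of the conditional law of sector $i$ caused by changing sector $j$, therefore has row sums $o(1)$. By Theorem 2.1 in Wu (2006), if this matrix has spectral radius $\rho<1$, every variance is at most $(1-\rho)^{-1}$ times the sum of the expected single-site conditional variances. Consequently,
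$$\operatorname{Var}_s(\mathcal E_s)\lesssim\sum_{j=1}^J\mathbb E_s\big[(\mathcal E_s(\eta)-\mathcal E_s(\eta^j))^2\big],\tag{5.5}$$
where $\eta^j$ arises by resampling sector $j$ from its conditional law and has the same law as $\eta$.

If the hull does not contain $(\cos\omega)\mathbb B$, then one of $J$ fixed caps of angular radius $\omega/2$ is empty. These caps have area $\asymp\omega^3$, as does the rim of a sector. Comparison with the Poisson law shows that $\eta$ is regular except with probability $O(ne^{-c\log^3n})$. Since $|\mathcal E_s|\le N+n^{O(1)}$ and $\mathbb E_s[N^4]\le n^{O(1)}$, irregular configurations are negligible in (5.5).

The rim of 15 consecutive sectors lies in a rectangle of area $\asymp\omega^3$. Three uniform points in a rectangle span a triangle of relative area at most $y$ with probability $O(y)$. So $\eta$ is flat at $j$ with probability $\lesssim(\lambda\omega^3)^3\delta\preceq\delta$. By Lemma 5.3(b), the term $X-\Psi_\nu$ contributes $\preceq\delta$ to each summand in (5.5).

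Next, consider the integrand of $W_\mu-W_{\nu_s}$ in (5.3) for regular $\eta$. It vanishes off the rim and depends only on the observations in $O(1)$ sectors around $x$. Its modulus is $\preceq T$, by $\|\nu'\|\preceq1$, Lemma 5.3(a) and the identity
$$\nu\{L:\eta\subseteq L,\ x\notin L\}=\Psi_\nu(\eta)-\Psi_\nu(\eta\cup x).$$
This term contributes $\preceq T^2\le\delta$ to each summand. Altogether, $\operatorname{Var}_s(\mathcal E_s)\preceq\delta n$ uniformly in $s$.

*Step 3: the Bayes risk.* We argue as in the van Trees inequality, see Gill and Levit (1995). Draw $s\in[-T,T]$ from the density $w(s)=T^{-1}\cos^2(\pi s/2T)$, which has $\int w'^2/w=\pi^2/T^2$. Then draw $C$ from $\Pi_{\nu_s}$.

Suppose that $R_C(\hat\vartheta)\le(1-\varkappa)R_C(\hat\vartheta_{oracle})$ on the whole class, and write $\lambda\hat\vartheta=X+f$. Integration by parts gives $\int w\,\mathbb E_s[fS_s]\,ds=-\int w'\,\mathbb E_s[f]\,ds$. Using (1.1) and (5.4) and completing the square, we find
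$$\begin{aligned}\varkappa\int w\,\mathbb E_s[N_\partial]\,ds&\le-\int w\,\mathbb E_s\big[f^2+2f(X-W_{\nu_s})\big]\,ds\\&=-\int w\,\mathbb E_s\big[f^2+2f(\mathcal E_s-\mathbb E_s[\mathcal E_s]-w'/w)\big]\,ds\\&\le\sup_s\operatorname{Var}_s(\mathcal E_s)+\pi^2/T^2\ \preceq\ \delta n+\delta^{-4}=2n^{4/5}.\end{aligned}$$
The hull of a regular configuration has exterior angles at most $2\omega$, hence at least $J/2$ vertices. Thus $\mathbb E_s[N_\partial]\gtrsim n/\log n$, and $\varkappa\preceq n^{-1/5}=\lambda^{-1/15}$. ∎

## 6 Appendix

### 6.1 Proof of Lemma 3.3

We plant a fixed configuration in many caps, a device familiar from lower bounds on variances, see Bárány and Reitzner (2010). A cap is the intersection of $C$ with a closed half-space. Let $C(y)$ be the union of all caps of volume at most $y$. We use two results of Bárány and Larman (1988), see also Bárány (1989).

* For $n\ge n_0(d)$ uniform points, $\mathbb E[|C\setminus\hat C_n|]\lesssim|C(|C|/n)|$.
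* For $y\le c|C|$, the set $C(y)$ is covered by caps $C_1,\dots,C_k$ containing pairwise disjoint convex sets $C_i'$ with $|C_i'|\asymp|C_i|\asymp y$.

For $t$ above a constant $t_1(d)$, take this covering with $y=2$. The first result with $n=\lceil t/2\rceil$ gives
$$M\lesssim|C(2)|+t\,\mathbb P(N<t/2)\lesssim k.$$
For $t\le t_1$, take $k=1$ and $C_1=C_1'=C$. In both cases $\Gamma\lesssim(1+t)^{-\gamma}\sum_i|C_i|^{2d+1}$.

Write $x=(x',x_d)$. Fix a model dome in general position with $G\subseteq\{x_d=0\}$ and $F\subseteq\{x_d=1\}$. We choose $F$ so small that (3.1) is strict, and so that it projects into the relative interior of $[G]$. All roof facets then have outer normals with positive last coordinate.

There are small balls around the $2d$ points such that any choice of one point from each ball gives a dome with upward roof normals, roof slopes $O(1)$ and volume $\asymp1$. For these domes, $S_D(F)$ contains all points beyond $F$ in a neighbourhood of fixed size of the barycentre of $F$. Hence every affine image with $|D|\le1/2$ satisfies
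$$\int a_{G,F}(x;\delta)\,dx\gtrsim\delta|D|,\qquad0<\delta\le1.\tag{6.1}$$

By John's theorem, we can choose affine coordinates in which $C_i$ has diameter and volume $\asymp1$. Then $C_i'$ contains a ball of radius $r\asymp1$. After a rigid motion this ball is centred at the origin and $C_i=C\cap\{x_d\ge-h\}$ with $h\ge r$.

Place the model by the map $(x',x_d)\mapsto(\tau x',\tau^2x_d)$, with a small constant $\tau=\tau(d)$. The resulting domes lie in $C_i'$, and in the original coordinates $|C_i|\lesssim|D|\le1/2$. Their roof hyperplanes have slopes $O(\tau)$ and pass above the base of $C_i$. By convexity, the parts of $C$ beyond these hyperplanes lie in $C_i$.

With probability $\gtrsim|C_i|^{2d}$, the cap $C_i$ contains one observation in the image of each small ball and no other. These points then form a dome of $V$, and different $i$ give different domes. Since $\delta(V)\ge\varepsilon(1+t)^{-\gamma}$ always holds, (6.1) yields
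$$\mathbb E[B]\gtrsim\varepsilon(1+t)^{-\gamma}\sum_i|C_i|^{2d+1}\gtrsim\varepsilon\Gamma.\qquad∎$$

### 6.2 Proof of Lemma 5.3

Let $P=[\eta]$ have support function $h(\varphi)=\max_{x\in P}\langle x,u_\varphi\rangle$, where $u_\varphi=(\cos\varphi,\sin\varphi)$. For $f\in C_c^\infty(\mathbb R^k)$ we have
$$f(h(\varphi_1),\dots,h(\varphi_k))=(-1)^k\int\mathbf 1(\eta\subseteq L_z)\,\partial_1\cdots\partial_kf(z)\,dz,\tag{6.2}$$
where $L_z=\{x\in\mathbb B:\langle x,u_{\varphi_i}\rangle\le z_i\text{ for all }i\}$. Suppose that the angles lie in an arc of length $O(\omega)$ and that $|1-z_i|\lesssim\omega^2$ on the support of $f$. Then each $L_z$ is a cut or equals $\mathbb B$. Up to an additive constant, (6.2) is thus of the form $\Psi_\nu$, where $\nu$ has total variation at most $\int|\partial_1\cdots\partial_kf|$. We call this integral the *cost*.

From now on let $(\cos\omega)\mathbb B\subseteq P\subseteq\mathbb B$. A support point in direction $\varphi$ lies in the rim, at polar angle within $\omega$ of $\varphi$. Edge lengths and exterior angles are at most $2\omega$. Moreover $h^2+h'^2\le1$, so $|h'|\le\omega$.

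*The area.* Take a regular grid of directions $\varphi_i$ with mesh $\sigma\asymp\delta\omega$, and put $h_i=h(\varphi_i)$. The circumscribed polygon $P^*$ with these normals has area $\sum_iq(h_i,h_{i+1})$, where
$$q(z,z')=\frac{\tan(\sigma/2)}2(z^2+z'^2)-\frac{(z-z')^2}{2\sin\sigma}.$$
Fix $\zeta\in C_c^\infty(\mathbb R)$ equal to one on $[-2,2]$. Multiplying $q-q(1,1)$ by $\zeta((1-z)/\omega^2)\zeta((1-z')/\omega^2)$ does not change its values at our polygons and gives a function of cost $O(\omega^4/\sigma)$. Representing $\lambda|P^*|$ therefore costs $O(\lambda\omega^5/\sigma^2)=O(\delta^{-2}\log^3n)$ per sector.

The excess $|P^*|-|P|$ is a sum over the grid intervals. Each summand is determined by $h$ on its interval and is $O(\sigma l^2)$, where $l$ is the total length of the edges with normals in that interval. For a regular configuration, the summands from $O(1)$ sectors thus contribute
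$$\preceq\lambda\sigma\omega^2\preceq\delta\tag{6.3}$$
to $\lambda(|P^*|-|P|)$.

*The number of edges.* Choose a smooth $\chi\ge0$ supported in $[1/2,2]$ with $\sum_{k\in\mathbb Z}\chi(2^ky)=1$ for $y>0$. For each power of two $\ell\in[\delta\omega/4,4\omega]$, take a regular grid $(\varphi_i)$ whose mesh $\sigma$ satisfies
$$\delta\omega^2/40\le\sigma\ell\le\delta\omega^2/20.$$
In particular $\sigma\le\omega/5$. If the edges $e$ of $P$ have lengths $\ell_e$ and normal directions $\varphi_e$, then $h+h''$ is the sum of the point masses $\ell_e$ at $\varphi_e$. Hence
$$y_i\overset{\rm def}=\frac{h_{i+1}+h_{i-1}-2h_i\cos\sigma}{\sin\sigma}=\sum_{e:\ |\varphi_e-\varphi_i|<\sigma}\ell_e\,\frac{\sin(\sigma-|\varphi_e-\varphi_i|)}{\sin\sigma}.$$
An edge contributes to at most two consecutive $y_i$, with a total between $\ell_e$ and $\ell_e/\cos(\sigma/2)$. Put
$$Y_i=y_{i-1}+y_i+y_{i+1},\qquad f_{\ell,i}=\frac{y_i}{Y_i}\,\chi(Y_i/\ell)\in[0,1],$$
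with $f_{\ell,i}=0$ if $Y_i=0$.

View $f_{\ell,i}$ as a function of $h_{i-2},\dots,h_{i+2}$, and multiply it by $\zeta$ of each of the five affine coordinates
$$\frac{y_{i-1}}\ell,\quad\frac{y_i}\ell,\quad\frac{y_{i+1}}\ell,\quad\frac{h_{i+1}-h_i}{\sigma\omega},\quad\frac{1-h_i}{\omega^2}.$$
Its values at our polygons are unchanged, and it becomes a fixed $C_c^\infty$ function of these coordinates. As a function of the support values, it has fifth derivatives $O((\sigma\ell)^{-5})$ and a support of volume $O((\sigma\ell)^3\sigma\omega^3)$. On this support all five values are $1+O(\omega^2)$.

There are $O(\omega/\sigma)$ grid points per sector, so each of the $O(\log n)$ scales costs $O(\omega^4/(\sigma\ell)^2)=O(\delta^{-2})$ per sector. We have obtained $\nu$ with $\|\nu\|\lesssim\delta^{-2}\log^3n$ and
$$\Psi_\nu=\text{const}+\lambda|P^*|+\sum_{\ell,i}f_{\ell,i}\qquad\text{whenever }P\supseteq(\cos\omega)\mathbb B.$$

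*Verification of (a) and (b).* Let two regular configurations differ only in sector $j$. Their support functions agree outside the arc $I$ formed by sector $j$ and its two neighbours. Say that $f_{\ell,i}$ *belongs to* the edge $e$ if $|\varphi_i-\varphi_e|<\sigma$. Every non-zero term belongs to some edge, and $O(\log n)$ terms belong to each edge. Only $\preceq1$ edges have normals within $O(\omega)$ of $I$. So $N_\partial$ and $\sum f_{\ell,i}$ change by $\preceq1$. With (6.3), this gives the first claim in (b).

The same count applies when one point is added to a regular configuration. In that case $\lambda|P|$ grows by $O(\lambda\omega^3)$, and (a) follows.

Now assume that neither configuration is flat at $j$. Let $I'$ be the $\omega$-neighbourhood of $I$, and let $e$ be an edge of either hull with $\varphi_e\in I'$. If $\beta$ is the exterior angle between $e$ and an adjacent edge, the two edges span a triangle of area at most $\omega\ell_e\beta$. Therefore
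$$\ell_e\beta>\delta\omega^2,\qquad\text{and in particular}\qquad\delta\omega/2<\ell_e\le2\omega.$$

If $\ell_e>2\ell$, the terms of scale $\ell$ belonging to $e$ vanish, because $Y_i\ge\ell_e$. If $\ell_e\le2\ell$, both exterior angles at $e$ exceed $10\sigma$. No other edge then enters these terms, and their sum is $\chi(\ell_e/\ell)+O(\omega^2)$. Summing over $\ell$, the terms belonging to $e$ add up to $1+O(\omega^2\log n)$, and none of the non-zero ones belongs to a second edge.

The edges with normals outside $I'$ are common to both hulls. So are the terms belonging to them, since $3\sigma<\omega$. The two values of $N_\partial-\sum f_{\ell,i}$ thus differ by $\preceq\omega^2\le\delta$. Together with (6.3), this proves the second claim in (b). ∎
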